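\documentclass{article}
\usepackage{times}
\usepackage{hyperref,amsmath,amssymb,amsthm}

\title{Limits of Deep Kernel Methods from Log-Concave Infinite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Each layer of a deep infinite network is a probability distribution over neurons. Hazan and Jaakkola took these distributions to be Gaussian processes and asked whether anything beyond their covariance matters for learning. We study networks whose distributions are arbitrary log-concave measures, fitted to the target in every layer. For additive functions of $d$ Gaussian variables, we prove that the best such network with $L$ layers and norm $d^b$ is as accurate as the best polynomial of degree $(1+\Theta(b)/L)^L$. This degree is $e^{O(b)}$ at every depth, and Gaussian processes already attain it. Thus approximating the normalized $\ell_1$ norm to error $\varepsilon$ takes norm $d^{\Theta(\log(1/\varepsilon))}$ at the best depth, and regularized learning takes $d^{\Omega(\log(1/\varepsilon))}$ examples. A single layer with identity covariance and power-law tails needs only $\mathrm{poly}(d/\varepsilon)$. The lower bounds follow from a structure theorem: every log-concave network of polynomial norm can be evaluated from a few adaptively chosen polynomials of bounded degree.
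\end{abstract}

\section{Introduction}

Infinitely wide networks let us study deep learning with the tools of kernel methods. In the construction of Hazan and Jaakkola \cite{HJ15}, a neuron of a deep layer is a random function on the neurons below it, drawn from a Gaussian process. The covariances of these processes determine a stochastic kernel. Once the covariances are fitted to the data, the model learns features. Guth et al.\ \cite{Guth24} found that it describes some trained networks well, although it appears too restrictive for others. Hazan and Jaakkola end their paper by asking which distributions suit the framework, and whether learning is controlled by properties other than covariance.

Existing lower bounds do not answer this question. They concern a kernel that is fixed before the target is chosen \cite{Ghorbani21,Yehudai19}, or a kernel with one learned linear map of the input \cite{Abedsoltan26}. A deep infinite network may adapt every layer to the target. Already with Gaussian neurons it can double its degree in each layer, and it can represent a ReLU unit in any chosen direction exactly. Beyond the Gaussian case there is usually no formula for the kernel.

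In this work we treat all log-concave neuron distributions, all Lipschitz transfer functions and all depths. We show that a network of norm $d^b$ with $L$ layers can be evaluated from $d^{1/6}$ adaptively chosen polynomials of degree $(1+O(b)/L)^L$. From this we determine how well such networks approximate additive functions, up to absolute constants in the exponent $b$. For the normalized $\ell_1$ norm, which is a ReLU network with $2d+1$ neurons, squared error $\varepsilon$ requires norm
$$d^{\,\Theta\left(L(\varepsilon^{-2/(3L)}-1)\right)},$$
where $\varepsilon$ is fixed and $d$ grows. Depth lowers the exponent from $\varepsilon^{-2/3}$ to $\log(1/\varepsilon)$ and no further. Gaussian processes achieve this bound, so for these targets no other log-concave distribution gains more than a constant factor in the exponent. Outside the log-concave class the barrier can disappear, even if any finite number of moments are kept Gaussian.

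We first define the networks and recall the facts we need about log-concave measures. We then expand a single layer around a point, outside a small set of directions, and combine these expansions across layers. Next we derive the bounds on approximation and learning. Lastly, we contrast them with heavy-tailed neurons.

\section{Background}
\label{sec:background}

Inputs belong to the ball $\cX=\{x\in\R^d:\|x\|\le d\}$. Let $H_0=\R^{d+1}$ and $\phi^0_x=(1,x)$. Layer $\ell$ of an infinite network consists of a probability measure $\nu_\ell$ on $H_{\ell-1}$ and a $1$-Lipschitz transfer function $f_\ell$ with $f_\ell(0)=0$. Its responses are
$$\phi^\ell_x(u)=f_\ell(\ip{u,\phi^{\ell-1}_x}),\qquad \phi_x^\ell\in H_\ell=L^2(\nu_\ell).$$
A network with $L$ layers has the stochastic kernel $\ip{\phi^L_x,\phi^L_{x'}}$ and the output $G(x)=\ip{v,\phi^L_x}$, where $v\in H_L$. Its \emph{norm} is
$$N(G)=\|v\|\prod_{\ell=1}^L\big(E_{u\sim\nu_\ell}\|u\|^2\big)^{1/2}.$$
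This is the infinite-width form of the product of Frobenius norms, the usual capacity measure for such networks \cite{Chen24,Golowich18}. The network is \emph{log-concave} if all finite dimensional marginals of every $\nu_\ell$ are log-concave. Examples are Gaussian processes with any mean and any covariance of finite trace, uniform measures on convex bodies, and Gibbs measures of convex penalties. The networks of \cite{HJ15} have two centered Gaussian layers.

A measure on $\R^M$ is isotropic if it has mean zero and identity covariance. Its Poincar\'e constant is the least $C_P$ for which $\mathrm{Var}(g)\le C_P E\|\nabla g\|^2$ for all smooth $g$. We write $Z(\theta)=Ee^{\ip{\theta,w}}$ and use three known facts.

\begin{itemize}
\item[(F1)] An isotropic log-concave measure on $\R^M$, $M\ge2$, has $C_P=O(\log M)$ \cite{Klartag23}. Its one dimensional marginals have exponential tails, with absolute constants \cite{KL24}.

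\item[(F2)] A measure is \emph{strongly log-concave} if its density is $e^{-\|w\|^2/2}$ times a log-concave function. Such a measure and all its exponential tilts have $C_P\le1$ \cite{BL76}. If it is centered, it follows that $1\le Z(\theta)\le e^{\|\theta\|^2/2}$ and $\|\nabla\log Z(\theta)\|\le\|\theta\|$.

\item[(F3)] Stochastic localization \cite{Eldan13,KL24} associates with an isotropic log-concave $\mu$ a process of measures $\mu_t\propto e^{\ip{\theta_t,w}-t\|w\|^2/2}\mu$ with $\mu_0=\mu$ and $E\mu_t=\mu$. Let $m_t$ and $\Sigma_t\preceq I/t$ be the mean and covariance of $\mu_t$. For a unit vector $\xi$, the variance $a_t=\ip{\xi,\Sigma_t\xi}$ satisfies
$$da_t=\ip{\beta_t,dB_t}-\|\Sigma_t\xi\|^2dt,\qquad \beta_t=\int(w-m_t)\ip{\xi,w-m_t}^2d\mu_t,$$
where $B_t$ is a Brownian motion. For an absolute constant $C$ and all $t\le1/(C\log^2M)$, the probability that $\|\Sigma_s\|\ge2$ for some $s\le t$ is at most $e^{-1/(Ct)}$ \cite[Theorem 61]{KL24}.
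\end{itemize}

For a centered log-concave measure we define the Appell polynomials $P_j$ and the normalized cumulants $\kappa_j$ by the expansions at $\theta=0$,
$$\frac{e^{\ip{\theta,w}}}{Z(\theta)}=\sum_{j\ge0}P_j[\theta^{\otimes j}](w),\qquad \log Z(\theta)=\sum_{j\ge2}\kappa_j(\theta).$$
Here $\kappa_j$ is a homogeneous polynomial of degree $j$, and $P_j$ is a symmetric linear map from tensors of order $j$ to polynomials in $w$. We have $P_0=1$, and for $j\ge1$ we have $EP_j=0$ and $\nabla P_j[\theta^{\otimes j}]=\theta P_{j-1}[\theta^{\otimes(j-1)}]$. Applying the Poincar\'e inequality $j$ times gives
\begin{equation}
\label{eq:poincare}
E|g|^2\le C_P^j\,E\|\nabla^jg\|_{\HS}^2\qquad\text{whenever }E\nabla^ig=0\text{ for all }0\le i<j,
\end{equation}
where $\HS$ denotes the Hilbert--Schmidt norm. In particular $P_j$ has operator norm at most $C_P^{j/2}$ as a map into $L^2$.

\section{Low degree structure of deep log-concave networks}
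\label{sec:structure}

Throughout this section $b\ge1$ is fixed and $d$ is large. We set
$$\delta=d^{-1/120},\quad \gamma=\delta^4,\quad n=\lceil\delta^{-3}\rceil,$$
$$q=\lceil120(b+3)\rceil,\quad \eta=\delta^q,\quad M=\lceil\eta^{-2}\rceil,\quad J=4q.$$
Thus $\eta\le d^{-b-3}$ is the working accuracy and $J$ is a constant. Constants in $O(\cdot)$ depend only on $b$, and $X\lesssim Y$ means $X\le Y\log^{O(1)}d$.

The input of a deep layer is produced by the layers below it, so we cannot assume that it points in a typical direction. We need a strong notion of a small set. Call a set of unit vectors \emph{separated} if $|\ip{\xi,\xi'}|\le\gamma$ for any two of its elements. Call a set of unit vectors \emph{thin} if all its separated subsets have size at most $d^{O(n)}$.

A union of $d^{O(1)}$ thin sets is thin. Thin sets can also be \emph{averaged}: if $\cB$ is a random thin set and $p\ge d^{-O(1)}$, then $\{\xi:\Pr[\xi\in\cB]\ge p\}$ is thin. Indeed, a separated subset $\Xi$ of it satisfies $p|\Xi|\le E|\Xi\cap\cB|$. All our thin sets come from the following form of Bessel's inequality, which applies for example to $h_\xi=\xi^{\otimes j}$.

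\begin{lemma}
\label{lem:bessel}
Let $1\le j\le n$. Let $h_\xi$ be vectors in a Hilbert space, indexed by unit vectors, whose finite linear combinations satisfy
$$\Big\|\sum_\xi\alpha_\xi h_\xi\Big\|^2\le\sum_{\xi,\xi'}|\alpha_\xi||\alpha_{\xi'}||\ip{\xi,\xi'}|^j.$$
For every Hilbert--Schmidt operator $T$ we have $\|Th_\xi\|\le2\delta^{2j}\|T\|_{\HS}$ outside a thin set.
\end{lemma}
\begin{proof}
Assume $\|T\|_{\HS}=1$ and let $\Xi$ be a separated set of exceptions. The map $\alpha\mapsto\sum_{\Xi}\alpha_\xi h_\xi$ has squared operator norm at most $1+|\Xi|\gamma^j$. Hence $4|\Xi|\gamma^j\le\sum_\Xi\|Th_\xi\|^2\le1+|\Xi|\gamma^j$, and $|\Xi|\le\gamma^{-n}$.
\end{proof}

The next layer reads the responses of a layer through a Hilbert--Schmidt operator. We first describe what it reads when the transfer function is an exponential of low frequency.

\begin{lemma}
\label{lem:low}
Let $\rho$ be a centered log-concave measure on $\R^M$ with $C_P\le1$, and let $A$ be an operator from $L^2(\rho)$ to a Hilbert space with $\|A\|_{\HS}\le1$. For $\xi$ outside a thin set and all imaginary $z$ with $|z|\le\log^3d$:
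\begin{itemize}
\item[(a)] $Ae^{z\ip{\xi,w}}=Z(z\xi)\sum_{j<J}z^jAP_j[\xi^{\otimes j}]+O(\eta^2)$, and the sum has norm $O(1)$.
\item[(b)] $Z(z\xi)=\exp\big(\sum_{j=2}^J\kappa_j(\xi)z^j\big)+O(\eta^2)$.
\item[(c)] If $\rho$ is strongly log-concave, then $\kappa_j(\xi)=O(\delta)$ for $3\le j\le J$, and $\|E[w\ip{\xi,w}^2]\|=O(\delta)$.
\end{itemize}
Moreover, $\|E[w\ip{\xi,w}^2]\|\le2$ and $|\kappa_j(\xi)|\le1$ for every unit vector $\xi$.
\end{lemma}
\begin{proof}
Call $z$ admissible if $|z|\le1/\delta$ and $z$ is imaginary. When $\rho$ is strongly log-concave we admit real $z$ with $|z|\le1/\delta$ as well. In both cases $E|e^{z\ip{\xi,w}}|^2\le e^{2/\delta^2}$, using (F2) in the second. The remainder
$$R_{z,\xi}=e^{z\ip{\xi,w}}-Z(z\xi)\sum_{j<n}z^jP_j[\xi^{\otimes j}]$$
satisfies $E\nabla^iR_{z,\xi}=0$ for $i<n$ and $\nabla^nR_{z,\xi}=z^n\xi^{\otimes n}e^{z\ip{\xi,w}}$. For each $\xi$ choose an admissible $z_\xi$ that maximizes $\|AR_{z,\xi}\|$. By (\ref{eq:poincare}) and the Cauchy--Schwarz inequality, the vectors $h_\xi=\delta^ne^{-1/\delta^2}R_{z_\xi,\xi}$ satisfy the hypothesis of Lemma \ref{lem:bessel} with $j=n$. Outside a thin set, for all admissible $z$, we obtain
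$$\|AR_{z,\xi}\|\le2\delta^ne^{1/\delta^2}\le e^{-n}.$$
Lemma \ref{lem:bessel} also gives $\|AP_j[\xi^{\otimes j}]\|\le2\delta^{2j}$ for all $j<n$ outside a thin set. This proves (a).

Now apply these two bounds to the operator $g\mapsto E[wg]$. The covariance of $\rho$ is at most $I$, so this operator has norm at most $1$ and Hilbert--Schmidt norm at most $\sqrt M$. The vector $K_j=E[wP_j[\xi^{\otimes j}]]$ is the $j$-th Taylor coefficient of $z\mapsto\nabla\log Z(z\xi)$. Thus $\ip{\xi,K_{j-1}}=j\kappa_j(\xi)$ and $2K_2=E[w\ip{\xi,w}^2]$. We always have $\|K_j\|\le1$, which gives the last assertion. Outside a thin set, for admissible $z$ and $j<n$,
\begin{equation}
\label{eq:grad}
\nabla Z(z\xi)=Z(z\xi)\sum_{i<n}z^iK_i+O(\sqrt Me^{-n}),\qquad \|K_j\|\le2\sqrt M\delta^{2j}.
\end{equation}

For (b), put $Q(z)=\sum_{j=2}^n\kappa_j(\xi)z^j$. When $|z|\le\log^3d$, the terms with $j>J$ contribute $O(\eta^2)$, and $|Q(z)|\lesssim1$. Since $n$ is a power of $d$, Equation (\ref{eq:grad}) shows that $Z(z\xi)e^{-Q(z)}$ has derivative $O(e^{-n/2})$ on this part of the imaginary axis. Hence $Z(z\xi)=e^{Q(z)}+O(e^{-n/3})$. As $|Z(z\xi)|\le1$, we have $|e^{Q(z)}|\le2$, so removing the terms with $j>J$ changes $e^{Q(z)}$ by $O(\eta^2)$.

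For (c), take real $z\in[-1/\delta,1/\delta]$ and divide (\ref{eq:grad}) by $Z(z\xi)\ge1$. The left side has norm at most $1/\delta$ by (F2), and the terms with $i\ge J$ contribute $O(\sqrt M\delta^J)=O(1)$. So the polynomial $\sum_{j<J}s^j\delta^{-j}K_j$ is $O(1/\delta)$ on $s\in[-1,1]$. Its degree is bounded, so its coefficients are $O(1/\delta)$ too. Thus $\|K_j\|=O(\delta^{j-1})$ for $j<J$.
\end{proof}

A function such as $\relu$ contains all frequencies, and later layers can amplify them by a polynomial factor. We show next that high frequencies cannot be read, except in a thin set of directions. Localization turns a high frequency of $\mu$ into a low frequency of $\mu_t$, and the task is to keep the variance in direction $\xi$ from collapsing along the way.

\begin{lemma}
\label{lem:high}
Let $\mu$ be isotropic and log-concave on $\R^M$, let $A$ be an operator from $L^2(\mu)$ to a Hilbert space with $\|A\|_{\HS}\le1$, and let $\lambda$ be real with $\log d\le|\lambda|\le d^{O(1)}$. Then $\|Ae^{\ii\lambda\ip{\xi,w}}\|=O(\eta^2)$ outside a thin set.
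\end{lemma}
\begin{proof}
Put $t_0=\log^{-3}d$ and $t=\lambda^2\log^{-5}d\ge t_0$, and use the notation of (F3). Write $Ag=\int Vg\,d\mu$, where the vector valued function $V$ satisfies $\int\|V\|^2d\mu\le1$, and let $A_tg=\int Vg\,d\mu_t$. Then $Ag=EA_tg$ for bounded $g$, and $E\|A_t\|_{\HS}^2\le1$. For $s>0$ let $\rho_s$ be the law of $\sqrt s(w-m_s)$ under $\mu_s$. It is centered and strongly log-concave, so Lemma \ref{lem:low} applies to it.

Call a time $s\in[t_0,t]$ bad for $\xi$ if conclusion (c) fails for $\rho_s$. We average the exceptional sets over the process and over $s$. For $\xi$ outside a thin set, the bad times have expected total length at most $\eta^4\delta^2t_0$. Outside another thin set, (a)--(c) hold for $\rho_t$ and the normalized operator $A_t$ with probability at least $1-\eta^4$. Fix $\xi$ outside both sets.

We claim that $ta_t\ge t_0/4$ with probability $1-O(\eta^4)$. As long as $\|\Sigma_s\|\le2$, the drift of $a_s$ is at least $-4$, and $\|\beta_s\|=O(1)$ by the tail bound in (F1). Since $a_0=1$, (F3) and the exponential martingale inequality give $a_{t_0}\ge1/2$ except with probability $e^{-\Omega(\log^3d)}$. For later times,
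$$d(sa_s)=s\ip{\beta_s,dB_s}+(a_s-s\|\Sigma_s\xi\|^2)\,ds,$$
and the drift is nonnegative because $\Sigma_s\preceq I/s$. By Lemma \ref{lem:low}, $s^{3/2}\|\beta_s\|$ is at most $2$ at bad times and $O(\delta)$ at other times. With probability at least $1-\eta^4$ the bad times have length at most $\delta^2t_0$. The quadratic variation $\int_{t_0}^ts^2\|\beta_s\|^2ds$ is then $O(\delta^2\log d)$. The probability that it is this small and the martingale still decreases by $t_0/4$ is $\exp(-\Omega(t_0^2/(\delta^2\log d)))$. The claim follows.

Apply Lemma \ref{lem:low} to $\rho_t$ with $z=\ii\lambda/\sqrt t$, so that $z^2=-\log^5d$. On the good event $\kappa_2(\xi)=ta_t/2\ge t_0/8$. By (b) and (c),
$$|Z(z\xi)|\le\exp\big(-\tfrac18\log^2d+o(1)\big)+O(\eta^2)=O(\eta^2).$$
By (a), $\|A_te^{\ii\lambda\ip{\xi,w}}\|=O(\eta^2)\|A_t\|_{\HS}$. On the remaining event, of probability $O(\eta^4)$, this norm is at most $\|A_t\|_{\HS}$. Taking expectations and using the Cauchy--Schwarz inequality completes the proof.
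\end{proof}

We now pass to a general $1$-Lipschitz function $f$ with $f(0)=0$. For $\mu$ and $A$ as in Lemma \ref{lem:high}, write $\bar w=(1,w)$ and consider the map
\begin{equation}
\label{eq:psi}
\Psi(y)=A f(\ip{\bar w,y}),\qquad y\in\R^{1+M}.
\end{equation}
It is $1$-Lipschitz, since $E\ip{\bar w,y}^2=\|y\|^2$. We identify $\R^M$ with the last $M$ coordinates of $\R^{1+M}$ and denote the projection onto them by $\Pi$.

\begin{lemma}
\label{lem:local}
For every $c\in\R^{1+M}$ with $\|c\|\le5$ there is a thin set $\cB(c)$ with the following property. Let $\xi\notin\cB(c)$ be a unit vector in $\R^M$, let $\sigma\in\eta\mathbb Z\cap(0,3]$, and put $r=\sigma\xi$. Given only $c$, $\sigma$, and the values $\kappa_2(\xi),\dots,\kappa_J(\xi)$ to within $\eta^2$, one can specify symmetric multilinear maps $T_0,\dots,T_{J-1}$ such that
\begin{equation}
\label{eq:local}
\Big\|\Psi(c+r)-\sum_{j<J}T_j[r^{\otimes j}]\Big\|\lesssim\eta,\qquad \|T_j[\xi^{\otimes i}\otimes\,\cdot\,]\|_{\HS}\lesssim\sigma^{1-j}\delta^{2i},
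\end{equation}
where the second bound holds for $1\le j<J$ and $0\le i\le j$.
\end{lemma}
\begin{proof}
Extend $f$ from $[-d,d]$ by reflection to a function of period $4d$, and take a Fej\'er mean of order $d^{O(1)}$. By the exponential tails this changes $\Psi(c+r)$ by $O(\eta)$. We may therefore assume that $f(s)=\sum_\lambda\hat f_\lambda e^{\ii\lambda s}$ is $1$-Lipschitz and has $d^{O(1)}$ frequencies, each of size at most $d^{O(1)}$. Parseval's identity for $f'$ and the Cauchy--Schwarz inequality give $\sum|\hat f_\lambda|=O(d)$. The operators $A_\lambda g=A[e^{\ii\lambda\ip{\bar w,c}}g]$ have Hilbert--Schmidt norm at most $1$, and
$$\Psi(c+r)=\sum_\lambda\hat f_\lambda A_\lambda e^{\ii\lambda\sigma\ip{\xi,w}}.$$

Place in $\cB(c)$ the exceptional sets of Lemmas \ref{lem:low} and \ref{lem:high} for all pairs $\lambda,\sigma$. Here Lemma \ref{lem:low} is applied to $w/\sqrt{C_P}$, so by (F1) it covers $|\lambda\sigma|\le2\log d$. Let $\chi$ be a fixed smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By Lemma \ref{lem:high} we may insert the factor $\chi(\lambda\sigma/\log d)$ into the sum, at a cost of $O(d\eta^2)$. We expand the remaining terms by Lemma \ref{lem:low}(a), at the same cost.

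The resulting coefficients $Z(\ii\lambda\sigma\xi)$ still depend on $\xi$. Among the directions that satisfy Lemma \ref{lem:low}(b), fix $d^{O(1)}$ representatives whose vectors $(\kappa_2,\dots,\kappa_J)$ form an $\eta^2$-net for all such directions. This is possible because $J$ is constant and $|\kappa_j|\lesssim1$. The given values select a representative $\xi_0$ whose cumulants are within $3\eta^2$ of those of $\xi$. By (b) and the bound $|Z|\le1$ at imaginary arguments, $|Z(\ii\lambda\sigma\xi)-Z(\ii\lambda\sigma\xi_0)|\lesssim\eta^2$ for the remaining frequencies. Since $d\eta^2\le\eta$, the first bound in (\ref{eq:local}) holds with
$$T_j[\,\cdot\,]=A\big[g^{(j)}(\ip{\bar w,c})\,P_j[\,\cdot\,]\big],\qquad g(s)=\sum_\lambda\hat f_\lambda\,\chi\Big(\frac{\lambda\sigma}{\log d}\Big)Z(\ii\lambda\sigma\xi_0)\,e^{\ii\lambda s}.$$

The function $g$ is the convolution of $f$ with a probability measure and with a fixed Schwartz kernel at scale $\sigma/\log d$. It is real, and $\|f'\|_\infty\le1$ implies $\|g^{(j)}\|_\infty\lesssim\sigma^{1-j}$ for $1\le j<J$. Hence $\|T_j\|_{\HS}\lesssim\sigma^{1-j}$. For $i\ge1$, regard $T_j$ as an operator on its first $i$ arguments and apply Lemma \ref{lem:bessel}. We add these exceptional sets to $\cB(c)$ for all $d^{O(1)}$ choices of $\sigma,\xi_0,i,j$.
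\end{proof}

We can now state the structure theorem. An algorithm makes a \emph{query of degree $D$} about an unknown input $x$ by naming a real polynomial $p$ of degree at most $D$. If $|p(x)|\le1/\eta_0$, it receives a number within $\eta_0$ of $p(x)$, where $\eta_0$ is the tolerance. Otherwise the answer is arbitrary. Answers may be adversarial, but may not depend on the future coins of the algorithm. Computation is free. We write
$$D_L(a)=(1+a/L)^L,\qquad D_\infty(a)=e^a,$$
and note that $D_L(a)$ increases with $L$.

\begin{theorem}
\label{thm:structure}
Fix $b\ge1$ and let $d$ be sufficiently large in terms of $b$. Let $G$ be a log-concave network with any number $L$ of layers and $N(G)\le d^b$. There is a randomized algorithm that makes at most $d^{1/6}$ adaptive queries of degree at most $D_L(2500b)$ and tolerance $d^{-O(1)}$, and that for every $x\in\cX$ outputs $G(x)$ to within $1/d$ with probability at least $1-1/d$.
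\end{theorem}
\begin{proof}
Replacing $f_\ell(s)$ by $f_\ell(S_\ell s)/S_\ell$ for suitable $S_\ell>0$, we can rescale so that $\|\phi^0_x\|\le1$, $\|v\|=1$ and $E_{\nu_\ell}\|u\|^2=1$. Every layer is then a $1$-Lipschitz map and $\|\phi^\ell_x\|\le1$. The output has been divided by at most $2d^{b+1}$, so it suffices to compute it with error $\lesssim\eta$.

Expand $u\sim\nu_\ell$ as $\bar u+\sum_i\sqrt{s_i}w_ie_i$, where $\bar u$ is its mean and $s_1\ge s_2\ge\dots$ and $e_i$ are the eigenvalues and eigenvectors of its covariance. Then $w=(w_1,\dots,w_M)$ is isotropic and log-concave. If the rank is below $M$, we pad $w$ with independent Gaussians that the network ignores. Define
$$A_\ell\phi=\big(\ip{\bar u,\phi},\sqrt{s_1}\ip{e_1,\phi},\dots,\sqrt{s_M}\ip{e_M,\phi}\big),\qquad A_{L+1}\phi=\ip{v,\phi},$$
and $y_\ell=A_\ell\phi_x^{\ell-1}$. We have $\|A_\ell\|_{\HS}\le1$ and $s_{M+1}\le1/M$. Thus $\|\phi^\ell_x-f_\ell(\ip{\bar w,y_\ell})\|\le\eta$ and $\|y_{\ell+1}-\Psi(y_\ell)\|\le\eta$, where $\Psi$ is the map (\ref{eq:psi}) for $f_\ell$ and $A_{\ell+1}$.

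Let $\Delta(\ell,s)$ be the largest product of $\ell-1$ positive integers $j_i$ with $\sum(j_i-1)\le s$. On reaching layer $\ell$, the algorithm holds polynomial maps $p_0,\dots,p_q$ and a vector $o$ that satisfy, at the actual input $x$,
\begin{equation}
\label{eq:invariant}
\deg p_s\le\Delta(\ell,s),\qquad\|p_s(x)-y_\ell\|\lesssim\delta^s,\qquad\|o-y_\ell\|\lesssim\delta^{\ell-1}.
\end{equation}
For $\ell=1$ we take $o=0$ and let every $p_s$ be the affine map $x\mapsto y_1$. We pass from $\ell$ to $\ell+1$ in three steps, and we do so only for $\ell\le\min(L,q)$. The logarithmic factors therefore accumulate a bounded number of times. All queried values are at most $d^{O(1)}$, and we choose $\eta_0=d^{-O(1)}$ small enough for the accuracies stated below.

\emph{Step 1: finding a center.} Query the first coordinate of $p_q(x)$. Let $c$ have the answer as its first coordinate and zeros elsewhere. Write $\tilde r=\Pi(p_q(x)-c)$ for the current $c$, and repeat the following round.

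Query $\|\tilde r\|^2$. If the answer is at most $4\eta^2$, take every new polynomial $p'_s$ to be the constant $\Psi(c)$ and go to Step 3. Otherwise let $\Xi$ be a maximal separated subset of $\cB(c)$. Draw a fresh normalized random sign matrix $S$ with $O(\gamma^{-2}n\log d)$ rows, and query the entries of $S\tilde r$. By the Johnson--Lindenstrauss lemma \cite{Achlioptas03}, with probability at least $1-d^{-2}$ the answers determine all the products $\ip{\tilde r,e}$, $e\in\Xi$, to within $\gamma\|\tilde r\|/10$. If some estimate $\alpha$ of a product $\ip{\tilde r,e}$ exceeds $\gamma/2$ times the estimated norm of $\tilde r$ in absolute value, replace $c$ by $c+\alpha e$ and start a new round. If there is no such estimate, go to Step 2.

Each replacement multiplies $\|\tilde r\|^2$ by at most $1-\gamma^2/10$. So $\|\tilde r\|\le2$ and $\|c\|\le5$ throughout, and there are $O(\gamma^{-2}\log d)$ rounds. When we reach Step 2, the direction $\xi=\tilde r/\|\tilde r\|$ satisfies $|\ip{\xi,e}|\le\gamma$ for all $e\in\Xi$. By maximality of $\Xi$ it lies outside $\cB(c)$.

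\emph{Step 2: expanding the layer.} Let $\sigma$ be the estimate of $\|\tilde r\|$ rounded to $\eta\mathbb Z$, and let $r=\sigma\xi$. Then $\|y_\ell-c-r\|\lesssim\eta$. Query $\kappa_j(\tilde r)$ for $2\le j\le J$ and divide by $\|\tilde r\|^j$. This gives $\kappa_j(\xi)$ to within $\eta^2$, and hence the maps $T_j$ of Lemma \ref{lem:local}. For $0\le s\le q$ set
$$p'_s=T_0+\sum_{j\ge1:\ \sigma\ge\delta^{s-j}}T_j\big[(\Pi(p_{s-j+1}-c))^{\otimes j}\big].$$
Only indices $j\le s$ occur, since $\sigma\le3$. The $j$-th term has degree at most $j\Delta(\ell,s-j+1)\le\Delta(\ell+1,s)$.

We compare $p'_s(x)$ with the expansion in (\ref{eq:local}). An omitted term has $\sigma<\delta^{s-j}$, so its norm is $\lesssim\sigma\delta^{2j}\le\delta^s$. In a retained term, $r$ is replaced by $r+e$ with $\|e\|\lesssim\delta^{s-j+1}\le\delta\sigma$. By the binomial formula this changes the term by
$$\lesssim\sum_{i=0}^{j-1}\sigma^{1-j+i}\delta^{2i}\|e\|^{j-i}\lesssim\|e\|\,\delta^{j-1}\lesssim\delta^s.$$
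Hence $\|p'_s(x)-y_{\ell+1}\|\lesssim\delta^s$.

\emph{Step 3: updating $o$.} We have $y_{\ell+1}-\Psi(o)=A_{\ell+1}h+O(\eta)$ for some $h$ with $\|h\|\le\|y_\ell-o\|$. Let $U$ project onto the top $\lceil\delta^{-2}\rceil$ left singular vectors of $A_{\ell+1}$, or onto all of them if there are fewer. Then $\|(I-U)A_{\ell+1}\|\le\delta$. Query the coordinates of $Up'_q(x)$ and set $o'=Up'_q(x)+(I-U)\Psi(o)$, using the answers. Its error is $\lesssim\delta^\ell+\eta\lesssim\delta^\ell$. This establishes (\ref{eq:invariant}) for $\ell+1$.

If $L\le q$, we finish by querying $p_q(x)$ at level $L+1$, since $y_{L+1}$ is the output. If $L>q$, the vector $o$ at level $q+1$ has error $\lesssim\eta$. Then $f_{q+1}(\ip{\bar w,o})$ approximates $\phi^{q+1}_x$ with error $\lesssim\eta$. We feed it through the remaining $1$-Lipschitz layers, which needs no further queries.

The number of queries is $\lesssim\gamma^{-4}n\lesssim d^{19/120}$, and we abort any run that would exceed $d^{1/6}$. The probability that some sketch fails is at most $1/d$. The degree of every query is at most $\Delta(L+1,q)$ or $J\Delta(L,q)$. Each of these is a product of $L$ positive integers with $\sum(j_i-1)\le5q\le2500b$. By the inequality of arithmetic and geometric means it is at most $D_L(2500b)$.
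\end{proof}

\section{Deep infinite networks, approximation and generalization}
\label{sec:learning}

From now on $x\sim N(0,I_d)$. Let $h_k$ be the orthonormal Hermite polynomials, and fix a centered function $\varphi=\sum_{k\ge1}\hat\varphi_kh_k$ in $L^2(N(0,1))$. We consider the additive target
$$F(x)=\frac1{\sqrt d}\sum_{i=1}^d\varphi(x_i)=\sum_{k\ge1}\hat\varphi_kS_k(x),\qquad S_k(x)=\frac1{\sqrt d}\sum_{i=1}^dh_k(x_i).$$
The functions $S_k$ are orthonormal. The best polynomial of degree at most $D$ approximates $F$ with squared error $\tau(D)=\sum_{k>D}\hat\varphi_k^2$. We measure the error of a network by $\err(G)=E[(G(x)-F(x))^2\,1_{x\in\cX}]$.

The algorithm of Theorem \ref{thm:structure} adapts its queries and applies an arbitrary function to the answers, so its output need not be close to a polynomial of low degree. We show that it is nevertheless almost uncorrelated with $S_k$ when $k$ exceeds the degree of its queries.

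\begin{lemma}
\label{lem:queries}
Fix $k\ge2$. Suppose that $h:\R^d\to[-\log d,\log d]$ is computed on $\cX$, to within $1/d$ and with probability at least $1-1/d$, by at most $d^{1/6}$ queries of degree less than $k$ and tolerance $\eta_0=d^{-O(1)}$. Then $|E[hS_k]|=O(d^{-1/12}\log^2d)$, where the constant may also depend on $k$.
\end{lemma}
\begin{proof}
Write $x=k^{-1/2}(x^1+\dots+x^k)$ with independent standard Gaussian vectors $x^a$. Consider $k$ players, where player $a$ sees all these vectors except $x^a$. A query $p$ of degree less than $k$ splits as $\sum_ap_a$, with $p_a$ independent of $x^a$. Player $a$ announces $\lfloor kp_a/\eta_0\rfloor$ modulo $\lceil10k/\eta_0^2\rceil$. If $|p(x)|\le1/\eta_0$, these numbers determine $p(x)$ to within $\eta_0$.

Run the algorithm with these answers. Let $\tilde h\in[-1,1]$ be its output, clipped at $\pm\log d$ and divided by $\log d$. Fix its coins. There are at most $e^T$ transcripts, with $1\le T=O(d^{1/6}\log d)$. The indicator of each transcript is a product $\prod_aI_a$ of indicators, where $I_a$ does not depend on $x^a$. Define
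$$\psi_i=\prod_{a=1}^kx_i^a,\qquad\Gamma_z=\prod_{i=1}^d(1+z\psi_i),\qquad\Phi(z)=E[\tilde h\,\Gamma_z].$$
Then $\Phi'(0)=E[\tilde h\sum_i\psi_i]$. We bound $\Phi$ in two ways for $|z|\le d^{-1/4}$.

For real $z$, the inequality $|1+s|\le1+s+2s^4$ gives $|\Phi(z)|\le(1+2\cdot3^kz^4)^d=O(1)$.

For complex $z$, take two independent copies of each $x^a$, and let $x^\omega$, $\omega\in\{0,1\}^k$, denote the resulting choices. Applying the Cauchy--Schwarz inequality once for each player, as in \cite{BNS92}, removes the indicators:
$$\Big|E\Big[\Gamma_z\prod_aI_a\Big]\Big|^{2^k}\le\Big(E\prod_{\omega}\big(1+z_\omega\psi_1(x^\omega)\big)\Big)^d.$$
Here $z_\omega$ is $z$ or $\bar z$ according to the parity of $\omega$. In a product of one, two or three distinct factors $\psi_1(x^\omega)$, some Gaussian variable appears exactly once, so the expectation is zero. The right side is thus $(1+O(|z|^4))^d=O(1)$. Summing over transcripts gives $|\Phi(z)|=O(e^T)$.

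By Cauchy's estimate, the Taylor polynomial of $\Phi$ of degree $\lceil2T\rceil$ is within $O(1)$ of $\Phi$ for $|z|\le d^{-1/4}/2$. It is therefore $O(1)$ on the real diameter of this disc. Bernstein's inequality for polynomials gives $|\Phi'(0)|=O(Td^{1/4})$.

Finally, average over the coins. The guarantee of the algorithm gives $\|h-\tilde h\log d\|_{L^2}=O(d^{-1/2}\log d)$, and $d^{-1/2}\sum_i\psi_i$ has unit $L^2$ norm. Hence
$$\Big|E\Big[h\cdot d^{-1/2}\sum_i\psi_i\Big]\Big|=O(Td^{-1/4}\log d).$$
The lemma follows because $E[\psi_i\mid x]=\sqrt{k!/k^k}\,h_k(x_i)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $\varphi$, $b\ge1$ and $L\in\{1,2,\dots,\infty\}$. Let $e_d$ be the infimum of $\err(G)$ over log-concave networks with at most $L$ layers and $N(G)\le d^b$. For $L=\infty$ the depth is unrestricted and may grow with $d$. Then
$$\tau\big(D_L(2500b)\big)\le\liminf_{d\to\infty}e_d\le\limsup_{d\to\infty}e_d\le\tau\big(D_L(b/12)\big).$$
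The upper bound is attained by centered Gaussian networks with $\relu$ transfer functions.
\end{theorem}
\begin{proof}
For the lower bound, let $h$ be $G$ clipped at $\pm\log d$. The variables $F^2$ are uniformly integrable in $d$, because $F$ converges in law to a Gaussian with the same variance. Clipping thus changes $F$ by $o(1)$ in $L^2$. Since clipping is $1$-Lipschitz and $\Pr[x\notin\cX]$ is exponentially small,
$$\|F-h\|_{L^2}\le\err(G)^{1/2}+o(1).$$
By Theorem \ref{thm:structure} and Lemma \ref{lem:queries}, $E[(F-h)S_k]=\hat\varphi_k+o(1)$ for every fixed $k>D_L(2500b)$, uniformly in $G$. Bessel's inequality gives $\liminf e_d\ge\sum\hat\varphi_k^2$, with the sum over any finite set of such $k$.

For the upper bound, let $k=\lfloor D_L(b/12)\rfloor$ and $F_k=\sum_{j\le k}\hat\varphi_jS_j$. If $k=1$, then $F_k(x)=\ip{a,\phi_x^0}$ with $\|a\|=O(1)$. The layer $u=ga$, $g\sim N(0,1)$, represents it with norm $O(1)$, because $E[2g\relu(gs)]=s$.

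Suppose that $k\ge2$, and fix integers $r\ge2$ and $\ell^*\le L$ with $r^{\ell^*}\ge k$. Let $z_\ell(x)$ list the powers $x_i^a$ for $i\le d$ and $1\le a\le r^\ell$. We construct layers and linear maps $R_\ell$ such that
$$R_\ell\phi^\ell_x=s_\ell(x)\,(1,z_\ell(x)),\qquad\|R_\ell\|=O(d^{r+1/2}),$$
where $0<s_\ell\le1$ and $s_\ell\to1$ in probability. We start from $R_0=I$. Given $R_\ell$, let the next layer be the law of $u=R_\ell^*(g_0,g/d)$ for a standard Gaussian vector $\bar g=(g_0,g)$. Then $E\|u\|^2\le2\|R_\ell\|^2$ for large $d$, and the responses are $\relu(\ip{\bar g,y})$ with $y=s_\ell\,(1,z_\ell/d)$.

Let $r'\in\{r,r+1\}$ be even. The inner product of the responses with the Hermite tensor of order $r'$ in $\bar g$ is a nonzero constant times $\|y\|^{1-r'}y^{\otimes r'}$. Each entry of $(1,z_{\ell+1})$ is a product of $r'$ entries of $(1,z_\ell)$, at most $r$ of which come from $z_\ell$. So a linear functional of norm $O(d^r)$ reads off this entry, multiplied by
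$$s_{\ell+1}=s_\ell\,(1+\|z_\ell\|^2/d^2)^{(1-r')/2}.$$
There are $O(d)$ entries and $E\|z_\ell\|^2=O(d)$, which completes the induction.

The coefficients of $F_k$ with respect to $(1,z_{\ell^*})$ have norm $O(\sqrt d)$. We obtain the output $G=s_{\ell^*}F_k$ with $N(G)=O(d^{(r+1)\ell^*})$, which is at most $d^{2r\ell^*}$ for large $d$. Since $EF_k^4=O(1)$, we have $\err(G)\le\tau(k)+o(1)$.

It remains to ensure that $2r\ell^*\le b$. By the choice of $k$ we have $\log k\le L(k^{1/L}-1)\le b/12$, where the middle term is read as $\log k$ for $L=\infty$. If $k\ge2^L$, take $\ell^*=L$ and $r=\lceil k^{1/L}\rceil\le3(k^{1/L}-1)$. Otherwise take $r=2$ and $\ell^*=\lceil\log_2k\rceil\le3\log k$.
\end{proof}

In particular, log-concave networks of polynomial norm approximate $F$ with vanishing error if and only if $\varphi$ is a polynomial. For the absolute value the theorem gives the whole tradeoff between depth, norm and accuracy.

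\begin{corollary}
\label{cor:l1}
Let $\varphi(s)=|s|-\sqrt{2/\pi}$, so that $F(x)=(\|x\|_1-E\|x\|_1)/\sqrt d$. Let $b_L(\varepsilon)$ be the infimum of all $b\ge1$ for which $e_d\le\varepsilon$ for all large $d$. For $\varepsilon$ below an absolute constant,
$$b_L(\varepsilon)=\Theta\big(L(\varepsilon^{-2/(3L)}-1)\big),\qquad b_\infty(\varepsilon)=\Theta(\log(1/\varepsilon)),$$
with absolute implied constants. The same holds when only Gaussian networks are allowed.
\end{corollary}
\begin{proof}
The odd Hermite coefficients vanish. For even $k\ge2$, two integrations by parts give $\hat\varphi_k^2=2h_{k-2}(0)^2/(\pi k(k-1))=\Theta(k^{-5/2})$. Thus $\tau(D)=\Theta(D^{-3/2})$. The inverse of $D_L$ is $D\mapsto L(D^{1/L}-1)$, which grows by a factor of at most $3$ when $D\ge2$ is doubled. Now apply Theorem \ref{thm:main}.
\end{proof}

The bound on the norm yields a bound on the number of examples. Suppose that a learner receives $m$ independent examples $(x,F(x))$ and minimizes the empirical squared loss plus $\lambda N(G)^2$. It may optimize the output weights, the distributions of all layers, the transfer functions and the depth. It may also choose $\lambda>0$ in any way.

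\begin{corollary}
\label{cor:samples}
Fix $\varphi$, $b\ge1$ and $L\le\infty$, and let $m\le d^b$. With probability $1-o(1)$ the following holds for all $\lambda>0$. Every $G$ that minimizes the regularized loss up to a factor of $4$, among log-concave networks with at most $L$ layers, satisfies
$$\err(G)\ge\tau(D_L(2500b))-o(1).$$
In particular, learning the target of Corollary \ref{cor:l1} to error $\varepsilon$ in this way requires $d^{\Omega(\log(1/\varepsilon))}$ examples at every depth.
\end{corollary}
\begin{proof}
Consider one $\relu$ layer with $\nu_1=N(0,I)$. Its kernel is $\|\phi^0_x\|\|\phi^0_{x'}\|\sum_j\alpha_j\cos^j\theta$, where $\theta$ is the angle between $\phi^0_x$ and $\phi^0_{x'}$. All the $\alpha_j$ are nonnegative, and they are positive for even $j$. With probability $1-o(1)$, all examples have $\|x\|^2\ge d/2$, all pairs of examples have $|\cos\theta|\le d^{-1/3}$, and the squared labels sum to at most $d^{b+1/2}$. For a fixed even $j>3b+3$ the matrix of the values $\cos^j\theta$ is at least $I/2$, by diagonal dominance. The kernel matrix is therefore at least $\Omega(d)I$. So some network $G_0$ with this layer fits the examples exactly and has $N(G_0)^2=O(d^{b+1/2})$. Comparing regularized losses gives $N(G)\le2N(G_0)\le d^b$, and Theorem \ref{thm:main} applies.
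\end{proof}

\section{Heavy tails}
\label{sec:tails}

An elementary construction shows that the barrier depends on more than the moments of the neurons. Let $\zeta$ be a symmetric random variable with unit variance such that $\Pr[\zeta>s]\ge s^{-\alpha}$ for all $s\ge2$, for some constant $\alpha$. Such a variable can share any fixed number of moments with $N(0,1)$. To obtain one, add to the Gaussian density a small multiple of a symmetric power-law density that has these moments, and subtract on $[-1,1]$ the even polynomial that restores them.

\begin{proposition}
Let $\nu_1$ be the law of $d+1$ independent copies of $\zeta$, and let $f_1=\relu$. For $0<\varepsilon<1$ there is a network with this single layer, of norm $(d/\varepsilon)^{O(\alpha)}$, that is within $\varepsilon$ of the target of Corollary \ref{cor:l1} everywhere on $\cX$.
\end{proposition}
\begin{proof}
Write $u=(u_0,\dots,u_d)$ and $x_0=1$. The linear functional $g\mapsto E[\,g(u)/|u_i|\mid\pm u_i>s\,]$ has norm at most $s^{\alpha/2}$. At $g=\phi^1_x$ its value differs from $\relu(\pm x_i)$ by at most $E|\sum_{j\ne i}u_jx_j|/s\le2d/s$. The target is a linear combination of the functions $\relu(\pm x_i)$ whose coefficients have absolute sum at most $3\sqrt d$. Take $s=6d^{3/2}/\varepsilon$.
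\end{proof}

This kernel is fixed, and its features and the labels are polynomially bounded on $\cX$. By the stability of regularized loss minimization \cite{Bousquet02}, ridge regression on the examples in $\cX$ reaches error $\varepsilon$ with $\mathrm{poly}(d/\varepsilon)$ examples. The layer has the covariance of the standard Gaussian layer. For small $\varepsilon$ it needs fewer examples than the learner of Corollary \ref{cor:samples} does at any depth.

\section{Related work}

Infinite networks go back to Neal \cite{Neal95}, who also proposed heavy-tailed weights as a way to retain individual hidden features. Section \ref{sec:tails} is a simple instance of that idea with finite variance. Cho and Saul \cite{Cho09} composed the kernels of single layers, and Hazan and Jaakkola \cite{HJ15} introduced deep neurons drawn from a Gaussian process with a general covariance. The model of Section \ref{sec:background} with arbitrary distributions and depth appears as rainbow networks \cite{Guth24} and as neural Hilbert ladders \cite{Chen24}. Our norm is taken from the latter. Deep kernel machines \cite{Yang23} learn the kernels of all layers under a different regularizer.

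Polynomial approximation barriers are known for fixed rotation invariant kernels \cite{Ghorbani21,Donhauser21}, and fixed random features cannot efficiently approximate every single ReLU unit \cite{Yehudai19}. The closest lower bound we know for learned kernels is that of Abedsoltan et al.\ \cite{Abedsoltan26}. On clustered data, they separate two-layer networks from recursive feature machines, which learn one linear map of the input. Theorem \ref{thm:main} allows a learned log-concave distribution in each of arbitrarily many layers, and it comes with a matching construction. The passage from norm to sample size through an interpolant follows Parkinson et al.\ \cite{Parkinson24}. Step 3 in the proof of Theorem \ref{thm:structure} is related to an observation of Golowich et al.\ \cite{Golowich18}, that a bounded product of Frobenius norms forces a nearly low rank layer.

The central limit theorem for convex sets \cite{Klartag07} describes the marginals of a log-concave measure in most directions of the sphere. Lemmas \ref{lem:low} and \ref{lem:high} instead bound the number of nearly orthogonal exceptions, which is what allows us to compose layers. Stochastic localization is due to Eldan \cite{Eldan13}. Appell polynomials and high order cumulants are central to the recent proofs of the Kannan--Lov\'asz--Simonovits conjecture \cite{BK26,BKL26}, and we do not claim their relation to the Poincar\'e inequality as new. The logarithmic bound of \cite{Klartag23} is enough for our purposes.

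In Lemma \ref{lem:queries}, the protocol for evaluating polynomials is that of H{\aa}stad and Goldmann \cite{HG91}, and the Cauchy--Schwarz argument is that of Babai, Nisan and Szegedy \cite{BNS92}. Girish et al.\ \cite{Girish23} proved related bounds on the correlation of a two-party protocol with a sum of many terms.

\section{Discussion}

For additive targets, these results answer the question of \cite{HJ15} in two parts. Among log-concave distributions, choosing the covariances of Gaussian processes is enough, up to a constant factor in the exponent of the norm. Among all distributions it is not enough, and no depth makes up the difference. Log-concave networks of polynomial norm cannot reproduce even one ordinary layer of $O(d)$ rectified units to vanishing error. Rapid decay of the tails does not by itself cause this limitation. The equal mixture of $N(0,I)$ and the uniform distribution on the signed coordinate vectors is subgaussian, yet it represents the $\ell_1$ norm exactly with polynomial norm.

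The results have two restrictions. First, they are asymptotic in $d$ for fixed $b$ and $\varepsilon$, and the constants $1/12$ and $2500$ are far apart. When $\varepsilon$ tends to zero with $d$ they give a superpolynomial lower bound without an explicit rate. Second, the neurons must have finite second moment. This excludes white noise on an infinite dimensional layer, as used in \cite{Cho09,Yang23}. We leave open the exact exponent, and the number of log-concave components that a mixture needs in order to cross the barrier.

\end{document}
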